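# On Conditional Errors in Multiple Hypothesis Testing with Rejection Option

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the testing of $M$ hypotheses about an arbitrarily varying source when the detector may reject and errors are counted conditionally on a decision being made. Let $E(r)$ be the best exponent of the conditional error when the probability of deciding decays with exponent at most $r$. We characterize $E(r)$ by an infinite recursion, which also yields optimal tests. A finite-letter formula exists if and only if $r=0$, or $M=2$ and $r=\infty$. For an explicit pair of sources, the graph of $E$ contains a polygon with infinitely many sides. For $M\ge3$, the joint spectral radius of any two positive matrices can be read off from $E(\infty)$, and comparing $E(r)$ with an integer is undecidable for every $r>0$. Moreover, no algorithm approximates the point at which $E$ saturates. All sources have full support.

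## I. Introduction

Recognition and content identification systems are usually allowed to return no answer [1]. Their users act only on the answers that are returned, so a natural measure of risk is the probability of error given that there was no rejection. This is also the final error probability of a detector that takes a fresh sample after each rejection. We study it for multiple hypothesis testing (HT) of an arbitrarily varying source (AVS).

Unconditional errors are well understood. Fu and Shen [2] treated two AVS's, Tuncel [3] treated $M$ discrete memoryless sources (DMS), and Grigoryan, Harutyunyan, Voloshynovskiy and Koval [4] treated $M$ AVS's with a rejection option. Rejection with corrupted samples is the subject of [5]. In [2] and [4] the answers are single-letter, and an AVS enters only through divergences from its convex hull. Exponents of conditional errors were introduced by Regula, Lami and Wilde [6]. For two simple hypotheses and unrestricted rejection they obtained Hilbert's projective metric, and they allowed one hypothesis to be a convex set at the price of a regularization. Ji and Regula [7] then found the full tradeoff with the probability of deciding, for two simple hypotheses, in terms of Rényi divergences. We ask whether conditional errors in the model of [4] admit such formulas too.

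Apart from two boundary cases they do not (Theorem 4). The reason is that the numerator and the denominator of a conditional error share one state sequence. Accepting one hypothesis causes errors under another, for certain states. These errors must be diluted by accepting the second hypothesis more often for the same states, which causes errors elsewhere, and so on. Theorem 1 describes this feedback exactly. Theorem 3 shows that it can multiply prescribed matrices, and Theorem 5 deduces undecidability.

Several ideas come from other settings. The recursion of Theorem 1 is a continuous version of value iteration for energy games [8]. The last step of Theorem 5(a) is the rank-one reset that Blondel and Tsitsiklis [9] used for the joint spectral radius [10], whose non-semialgebraicity was shown by Kozyakin [11]. Probabilistic automata were used to prove uncomputability, and to exclude finite-letter formulas, for channels with memory in [12] and [13]. There the automaton is the memory of the channel. Our sources have independent letters, and the matrix products run along sequences of *hypotheses*. O-minimality was recently used in the opposite direction, to prove piecewise regularity of a capacity [14].

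## II. Models of Source and Conditional HT

Let $\mathcal X$ be a finite alphabet, $\mathcal S$ a finite set of states, and $M\ge2$. Hypothesis $H_m$, $m=\overline{1,M}$, is given by a stochastic matrix $G_m=\{G_m(x|s)\}$ with **positive entries**. Under $H_m$ the vector $\mathbf x\in\mathcal X^N$ has probability
$$G_m^N(\mathbf x|\mathbf s)\triangleq\prod_{n=1}^NG_m(x_n|s_n),$$
where $\mathbf s\in\mathcal S^N$ is fixed in advance and unknown to the detector. Logarithms are to the base 2.

A test $\varphi$ consists of functions $\varphi_l:\mathcal X^N\to[0,1]$, $l=\overline{1,M}$, not all zero, with $\sum_l\varphi_l\le1$. It adopts $H_l$ with probability $\varphi_l(\mathbf x)$ and rejects with the remaining probability. Write $G_m^N(\varphi_l|\mathbf s)$ for the expectation of $\varphi_l$. The probability of deciding and the conditional error are
$$\pi(\varphi)\triangleq\min_{m,\mathbf s}\sum_lG_m^N(\varphi_l|\mathbf s),\qquad
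\beta(\varphi)\triangleq\max_{m,\mathbf s}\frac{\sum_{l\ne m}G_m^N(\varphi_l|\mathbf s)}{\sum_lG_m^N(\varphi_l|\mathbf s)}.$$

**Definition 1.** For $r\in[0,\infty]$, the pair $(E,r)$ is *achievable* if some sequence of tests satisfies
$$\liminf_{N\to\infty}-\frac1N\log\beta\ge E,\qquad\limsup_{N\to\infty}-\frac1N\log\pi\le r.$$
The *conditional reliability* $E(r)\ge0$ is the supremum of such $E$. The *critical exponent* is $r_{\rm cr}\triangleq\inf\{r:E(r)=E(\infty)\}$.

**Definition 2.** For fixed $M,\mathcal X,\mathcal S,r$, the reliability has a *finite-letter formula* if the map $(G_1,\dots,G_M)\mapsto E(r)$ is first-order definable, with real constants, in $(\mathbb R,+,\cdot,<,\exp)$.

This covers any finite nesting of suprema and infima of expressions in entropies and divergences, taken over Rényi orders and over auxiliary variables with bounded alphabets. By Wilkie's theorem [15], every definable subset of $\mathbb R$ is a finite union of points and intervals.

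## III. Basic Properties

Let $\mathcal W_m$ be the convex hull of the rows of $G_m$. For probability distributions (PD) $P$ on $\mathcal S$ and $Q$ on $\mathcal X$, put
$$D_m(Q,P)\triangleq\min_J\sum_{s,x}J(s,x)\log\frac{J(s,x)}{P(s)G_m(x|s)},$$
where $J$ ranges over joint PD's with marginals $P$ and $Q$. The sum is uniformly continuous in $J$, and a small change of marginals can be met by a small change of $J$. Hence $D_m$ is continuous. It vanishes exactly when $Q=PG_m$. Moreover,
$$\min_PD_m(Q,P)=\min_{W\in\mathcal W_m}D(Q\|W).\tag{1}$$
Here "$\ge$" is data processing. For "$\le$", given $W=P'G_m$, take $J(s,x)=Q(x)P'(s)G_m(x|s)/W(x)$. If $P$ is its first marginal, the sum equals $D(Q\|W)-D(P\|P')$.

Let $\mathcal T_Q^N$ be a type class and let $\mathbf s$ have type $P$. The usual estimates for conditional types [16] give, uniformly,
$$G_m^N(\mathcal T_Q^N|\mathbf s)=2^{-N[D_m(Q,P)+o(1)]}.\tag{2}$$
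For the lower bound one rounds the optimal $NJ$ entrywise to an integer matrix with the same row and column sums.

If $\beta\le1/2$, then for all $l\ne m$ and all $\mathbf s$,
$$G_m^N(\varphi_l|\mathbf s)\le2\beta\,G_m^N(\varphi_m|\mathbf s),\qquad G_m^N(\varphi_m|\mathbf s)\ge\pi/2.\tag{3}$$
These inequalities survive averaging over $\mathbf s$. In particular, they hold with $W^N$ in place of $G_m^N(\cdot|\mathbf s)$, for every $W\in\mathcal W_m$.

Dividing a test by $\max_{\mathbf x}\sum_l\varphi_l(\mathbf x)$ preserves $\beta$ and ensures that some $\mathbf x$ is never rejected. Therefore
$$E(r)=E(\infty)\quad\text{for }r\ge\bar r\triangleq-\log\min_{m,s,x}G_m(x|s).\tag{4}$$

Let $D_\infty(W\|W')\triangleq\max_x\log[W(x)/W'(x)]$. A *walk* of length $k\ge0$ is a sequence $w=(m_0,\dots,m_k)$ of hypotheses with $m_j\ne m_{j-1}$.

**Lemma 1.** *For every walk, all $W_j\in\mathcal W_{m_j}$ and all $r<\infty$,*
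$$kE(r)\le r+\sum_{j=1}^kD_\infty(W_{j-1}\|W_j).$$

*Proof.* We may assume $E(r)>0$ and consider tests with $\beta\le1/2$. By (3),
$$W_{j-1}^N(\varphi_{m_{j-1}})\le2^{ND_\infty(W_{j-1}\|W_j)}W_j^N(\varphi_{m_{j-1}})\le2\beta\,2^{ND_\infty(W_{j-1}\|W_j)}W_j^N(\varphi_{m_j}).$$
Combine these $k$ inequalities with $W_0^N(\varphi_{m_0})\ge\pi/2$ and $W_k^N(\varphi_{m_k})\le1$. ∎

## IV. Region of Achievable Conditional Reliabilities

Fix $E>0$. Starting from $u_m^0\equiv0$, define
$$\begin{aligned}
c_l^k(Q)&\triangleq\max_{m\ne l}\max_P\big|E+u_m^k(P)-D_m(Q,P)\big|^+,\\
u_m^{k+1}(P)&\triangleq\min_Q\big[c_m^k(Q)+D_m(Q,P)\big],
\end{aligned}\tag{5}$$
and put $r_k(E)\triangleq\max_{m,P}u_m^k(P)$. Both operations are monotone and $u_m^1\ge0$, so all these quantities are nondecreasing in $k$.

**Theorem 1.** *For $E>0$ and $0\le r<\infty$, the pair $(E,r)$ is achievable if and only if $r_k(E)\le r$ for all $k$.*

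*Proof.* For the direct part, the functions $u_m^k$ are bounded by $r$ and inherit the modulus of continuity of $D_m$. Thus $u_m^k$ and $c_m^k$ converge uniformly to continuous functions $u_m\le r$ and $c_m\ge0$, which form a fixed point of (5). Take the test
$$\varphi_m^*(\mathbf x)\triangleq M^{-1}2^{-Nc_m(Q)},\qquad\mathbf x\in\mathcal T_Q^N.$$
For $\mathbf s$ of type $P$, (2) gives $G_m^N(\varphi_m^*|\mathbf s)=2^{-N[u_m(P)+o(1)]}$. For $l\ne m$ we have $c_l(Q)+D_m(Q,P)\ge E+u_m(P)$ for all $Q$, so
$$G_m^N(\varphi_l^*|\mathbf s)\le2^{-N[E+u_m(P)-o(1)]}.$$
Hence $(E,r)$ is achievable.

For the converse, take tests achieving $(E,r)$. Let $\bar\varphi_l(Q)$ be the mean of $\varphi_l$ on $\mathcal T_Q^N$, and $\bar G_{l,m}(P)$ the mean of $G_m^N(\varphi_l|\mathbf s)$ over the vectors $\mathbf s$ of type $P$. The averaged law of $\mathbf x$ is permutation invariant, so
$$\bar G_{l,m}(P)=\sum_Q\bar\varphi_l(Q)\,2^{-N[D_m(Q,P)+o(1)]}.\tag{6}$$
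We claim that for each fixed $k$, uniformly over types,
$$\bar G_{m,m}(P)\le2^{-N[u_m^k(P)-o(1)]}.\tag{7}$$
This is trivial for $k=0$. If it holds for $k$, then (3) and (6) give
$$\bar\varphi_l(Q)\le2^{-N[E+u_m^k(P)-D_m(Q,P)-o(1)]}$$
for all $m\ne l$ and all types $P$. By continuity and $\bar\varphi_l\le1$, we get $\bar\varphi_l(Q)\le2^{-N[c_l^k(Q)-o(1)]}$. Substituting this in (6) proves (7) for $k+1$. Since $\bar G_{m,m}(P)\ge\pi/2$, (7) implies $r_k(E)\le r$. ∎

By (7), among tests of conditional reliability $E$, the test $\varphi^*$ has the best exponent of deciding for every hypothesis and every state type simultaneously.

There are two cases with a closed form. The first is the Stein exponent, implicit in [2] and [4]. The second extends the duality and product-test argument of [6] to two AVS's.

**Theorem 2.** *For every $M$,*
$$E(0)=\min_{l\ne m}\ \min_{W_l\in\mathcal W_l,\,W_m\in\mathcal W_m}D(W_l\|W_m).\tag{8}$$
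*For $M=2$,*
$$E(\infty)=\frac12\min_{W_1\in\mathcal W_1,\,W_2\in\mathcal W_2}\big[D_\infty(W_1\|W_2)+D_\infty(W_2\|W_1)\big].\tag{9}$$

*Proof.* We have $r_1(E)=0$ if and only if each $c_l^0$ vanishes on $\mathcal W_l$. By (1), this means that $E$ is at most the right side of (8). In that case (5) is stationary, so Theorem 1 gives (8).

For "$\le$" in (9), apply Lemma 1 with $r=\bar r$ to $W_1,W_2,W_1,\dots$ and let $k\to\infty$.

Now let $E$ be smaller than the right side of (9), and put $\epsilon=2^{-E}$. There are no nonnegative row vectors $\mu_1,\mu_2$, not both zero, with $\epsilon\mu_1G_1\le\mu_2G_2$ and $\epsilon\mu_2G_2\le\mu_1G_1$. Indeed, both would be nonzero, and normalizing them would make the bracket in (9) at most $2E$. By Ville's theorem of the alternative there are column vectors $f_1,f_2\ge0$ with
$$G_1f_2<\epsilon G_1f_1,\qquad G_2f_1<\epsilon G_2f_2.$$
Scale them so that $f_1+f_2\le1$. The test $\varphi_m=f_m^{\otimes N}$, where $f^{\otimes N}(\mathbf x)\triangleq\prod_nf(x_n)$, has $\beta\le\epsilon^N$. ∎

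## V. Optimal Decision Schemes for Matrix Sources

Let $A_{m,l}$, $m\ne l$, be nonnegative $d\times d$ matrices with row sums in $[1/b,b]$. We attach $A_{m,l}$ to the step from $l$ to $m$. For a walk $w=(m_0,\dots,m_k)$ put
$$A_w\triangleq A_{m_k,m_{k-1}}\cdots A_{m_1,m_0},$$
with $A_w=I$ if $k=0$. Let $\mathbf 1$ be the all-ones column, and let $a_k$ be the largest entry of $A_w\mathbf 1$ over all walks of length $k$. Define
$$\rho\triangleq\lim_{k\to\infty}a_k^{1/k},\qquad F(r)\triangleq\inf_{k\ge1}\frac{r-\log a_k}{k}.$$
The limit exists because $a_{j+k}\le a_ja_k$. Letting $k\to\infty$ shows that $F\le-\log\rho$. For $\tau<-\log\rho$ the sequence $k\tau+\log a_k$ is bounded above, so $F(r)\to-\log\rho$ as $r\to\infty$.

Suppose that $\theta\in(0,1/2]$ and $\eta>0$ satisfy
$$\min_i(A_w\mathbf 1)(i)\ge\theta\max_i(A_w\mathbf 1)(i)\ \text{ for all }w,\qquad\eta\le\frac{\theta}{Mdb^3}.\tag{10}$$
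Put
$$K\triangleq(1-\theta)I+\frac\theta d\mathbf 1\mathbf 1^{\mathsf T},\qquad\gamma\triangleq\frac1{1+M\eta b}\ge1-\theta,\qquad\kappa\triangleq-2\log(1-\theta).$$

The *matrix source* has states $\mathcal S=\{1,\dots,d\}$. Its alphabet consists of $M$ blocks $\{(l,i):i\in\mathcal S\}$ and one further letter $*$. Its laws are
$$G_m((m,i)|s)\triangleq\gamma K(s,i),\qquad G_m((l,i)|s)\triangleq\gamma\eta\,(A_{m,l}K)(s,i),\quad l\ne m.$$
The letter $*$ takes the remaining probability, which lies in $[\gamma\eta b,\gamma M\eta b]$. Thus every entry of $G_m$ is at least $\gamma\eta\theta/(db)$, and every entry outside block $m$ is at most $\gamma M\eta b$.

**Theorem 3.** *The matrix source has the following properties.*

*(a) $E(r)\le F(r)-\log\eta$ for $0\le r<\infty$.*

*(b) $E(r)\ge F(r-\kappa)-\log\eta$ for $\kappa\le r<\infty$. Consequently $E(\infty)=-\log(\eta\rho)$.*

*(c) Equality holds in (a) if the first column of every $A_{m,l}$ is zero,*
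$$\theta^{1/8}\le3^{-M-1}b^{-2}2^{-2r},\tag{11}$$
*and, for all $k\ge0$, all walks $w$ of length $k$ and all $i\ne1$,*
$$2^{kF(r)-r}(A_w\mathbf 1)(i)\le2^{-8\kappa}.\tag{12}$$

*Proof.* (a) Choose $w$ and $s$ with $(A_w\mathbf 1)(s)=a_k$. Let $\mu_k$ be the unit row vector at $s$, and define
$$\mu_{j-1}\triangleq\eta\,\mu_jA_{m_j,m_{j-1}},\qquad p_j\triangleq\mu_jG_{m_j}.$$
Writing $|\cdot|$ for the sum of entries, we have $|\mu_0|=\eta^ka_k$ and $0<|\mu_{j-1}|\le\eta b|\mu_j|$.

On block $m_{j-1}$, both $p_{j-1}$ and $p_j$ equal $\gamma\mu_{j-1}K$. At any other letter, (10) gives
$$p_{j-1}(x)\le\eta b|\mu_j|\cdot\gamma M\eta b\le|\mu_j|\frac{\gamma\eta\theta}{db}\le p_j(x).$$
So the PD's $W_j\triangleq p_j/|\mu_j|\in\mathcal W_{m_j}$ satisfy $D_\infty(W_{j-1}\|W_j)\le\log(|\mu_j|/|\mu_{j-1}|)$. Lemma 1 yields $kE(r)\le r-\log(\eta^ka_k)$ for every $k$.

(b) Put $\tau=F(r-\kappa)$ and $E=\tau-\log\eta$. For a walk $w$ of length $k$ let
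$$v_w\triangleq2^{k\tau-r}A_w\mathbf 1.$$
Then $v_w\le2^{-\kappa}$, by the definition of $F$ and because $r\ge\kappa$. Let $f_w:\mathcal X\to\mathbb R$ vanish outside block $m_k$, and on that block let
$$f_w\triangleq\gamma^{-1}K^{-1}v_w=\frac{v_w-\theta\bar v_w\mathbf 1}{\gamma(1-\theta)},$$
where $\bar v_w$ is the mean entry of $v_w$. By (10),
$$0\le f_w(m_k,i)\le2^\kappa v_w(i).\tag{13}$$
If $wm$ denotes $w$ extended by $m\ne m_k$, then
$$G_{m_k}f_w=v_w,\qquad G_mf_w=\eta A_{m,m_k}v_w=2^{-E}v_{wm}.\tag{14}$$

Give each walk of length $k$ the weight $q_w\triangleq M^{-k-2}$. There are $M(M-1)^k$ such walks, so the weights sum to 1. Define
$$\varphi_m\triangleq\sum_{w\text{ ending at }m}q_wf_w^{\otimes N},\qquad Z_m(\mathbf s)\triangleq\sum_{w\text{ ending at }m}q_w\prod_{n=1}^Nv_w(s_n).$$
By (13), $\varphi$ is a test. By (14), $G_m^N(\varphi_m|\mathbf s)=Z_m(\mathbf s)$. We also have
$$Z_m(\mathbf s)\ge M^{-2}2^{-Nr},\qquad\sum_{l\ne m}G_m^N(\varphi_l|\mathbf s)\le M2^{-NE}Z_m(\mathbf s).\tag{15}$$
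The first inequality comes from the walk of length zero. The second follows from (14), since $w\mapsto wm$ is injective and $q_w=Mq_{wm}$. Thus $(E,r)$ is achievable. The value of $E(\infty)$ follows from (a) and (4) on letting $r\to\infty$.

(c) Repeat the construction with $\tau=F(r)$. Now $v_w\le1$ and $Z_m\le1$. Relations (13)–(15) remain valid, but $f_w$ may exceed 1 at the letter $(m_k,1)$. We truncate, and repair the loss with a separate decision set.

Let $\sigma\triangleq2M\eta b\le2\theta$, and note that (11) forces $\theta<1/4$. Let $\mathcal B_m$ consist of the vectors with at least $N/8$ letters equal to $(m,1)$ and at most $\sigma N$ letters outside block $m$. These sets are disjoint, so
$$\psi_m\triangleq\frac12\Big(1_{\mathcal B_m}+\sum_{w\text{ ending at }m}q_w\min\{1,f_w^{\otimes N}\}\Big)$$
defines a test. We claim that for large $N$ and all $m,\mathbf s$,
$$G_m^N(\psi_m|\mathbf s)\ge Z_m(\mathbf s)/4.\tag{16}$$

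Suppose first that more than $N/4$ states equal 1. Each of them emits $(m,1)$ with probability at least $(1-\theta)^2>9/16$. Each letter falls outside block $m$ with probability $1-\gamma\le\sigma/2$. Chebyshev's inequality gives $G_m^N(\mathcal B_m|\mathbf s)\ge1/2$ for large $N$, and (16) follows.

Suppose next that at most $N/4$ states equal 1. For $w$ ending at $m$, consider the tilted product law
$$\prod_{n=1}^N\frac{G_m(x_n|s_n)f_w(x_n)}{v_w(s_n)}.$$
The zero columns force $d\ge2$. So by (10), under this law a state $s\ne1$ emits $(m,1)$ with probability at most
$$\frac{\theta\,v_w(1)}{d(1-\theta)v_w(s)}\le\frac1{d(1-\theta)}\le\frac23.$$
The expected number of letters other than $(m,1)$ is therefore at least $N/4$. For large $N$, uniformly in $w$ and $\mathbf s$, their number is at least $N/8$ with probability at least $1/2$. On this event, (12) and (13) give $f_w^{\otimes N}\le2^{\kappa N}2^{-8\kappa N/8}=1$. So truncation keeps at least half of each term of $Z_m(\mathbf s)$, which proves (16).

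It remains to bound the errors caused by $\mathcal B_l$, $l\ne m$. Under $H_m$, a letter lies in block $l$ with probability at most $\eta b$. It equals $(l,1)$ with probability at most $\eta b\theta$, because the first column of $A_{m,l}$ is zero. Classify each position as carrying $(l,1)$, another letter of block $l$, or a letter outside that block. Summing over the $3^N$ patterns gives
$$G_m^N(\mathcal B_l|\mathbf s)\le\big[3\theta^{1/8}(\eta b)^{1-\sigma}\big]^N\le\big[3^{M+1}\theta^{1/8}\eta b\big]^N\le2^{-N(E+r)}.$$
The second step uses $t^{-2t}<3$ with $t=\eta b$. The third uses (11) and $\tau\le r-\log a_1\le r+\log b$.

With (15) and (16), we obtain $\pi(\psi)\ge2^{-Nr}/(4M^2)$ and $\beta(\psi)\le2(M+M^3)2^{-NE}$. ∎

**Corollary 1.** *Let $M\ge3$, and let $B_1,B_2$ be positive $d\times d$ matrices with joint spectral radius $\rho(B_1,B_2)$. For every small $\eta>0$ there are $M$ AVS's with $d$ states and $Md+1$ letters such that*
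$$E(\infty)=-\log\eta-\log\rho(B_1,B_2).$$

*Proof.* Take $A_{m,l}=B_1$ if $m\equiv l+1\pmod M$, and $A_{m,l}=B_2$ otherwise. Both matrices are available at every step, so $\rho=\rho(B_1,B_2)$. The first condition in (10) holds when $\theta$ is at most the ratio of the smallest entry of the two matrices to the largest. ∎

## VI. Geometric Interpretation and Finite-Letter Formulas

The exponents (8) and (9) are each determined by a closest pair of points in two convex hulls. Lemma 1 replaces the pair by a path that jumps between the hulls. A path with $k$ jumps bounds the graph of $E$ by a line of slope $1/k$. We now show that infinitely many of these lines can be tight.

**Theorem 4.** *(a) There are two AVS's with three states and seven letters for which*
$$E(r)=129+\inf_{k\ge1}\frac{r-3-\log(1-2^{-k})}{k},\qquad2\le r<\infty.$$
*This function has infinitely many corners, accumulating at $r_{\rm cr}=3$.*

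*(b) Fix $M\ge2$ and $r\in[0,\infty]$. The reliability $E(r)$ has a finite-letter formula for all alphabets if and only if $r=0$ or $(M,r)=(2,\infty)$. In every other case it has none for $|\mathcal S|=3$, $|\mathcal X|=3M+1$.*

*Proof.* For $\lambda>1$ and $g\in[\lambda^2,\lambda^3]$ let
$$A\triangleq\begin{pmatrix}0&g&0\\0&1/2&\lambda/2\\0&0&1\end{pmatrix},\qquad\alpha_k\triangleq\lambda-(\lambda-1)2^{-k}.$$
For $k\ge1$ we have $A^k\mathbf 1=(g\alpha_{k-1},\alpha_k,1)^{\mathsf T}$. Its entries lie in $[1,\lambda^4]$, and the first is the largest. If all $A_{m,l}$ equal $A$, then $F(r)=\Phi(r-\log g)$, where
$$\Phi(t)\triangleq\inf_{k\ge1}\frac{t-\log\alpha_{k-1}}k\le0.$$
The left side of (12) is then at most $\lambda2^{-r}$.

The function $\Phi$ vanishes for $t\ge\log\lambda$. For $t<\log\lambda$ it is the inverse of
$$y\mapsto\max_{k\ge1}(ky+\log\alpha_{k-1}),\qquad y<0.$$
The sequence $\log\alpha_k$ is bounded, strictly increasing and strictly concave. Hence every $k$ is the unique maximizer on some interval of $y$. So $\Phi$ is piecewise linear with successive slopes $1,\frac12,\frac13,\dots$, and its corners accumulate at $\log\lambda$.

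For (a), take $M=2$, $\lambda=2$, $g=b=4$, $\theta=2^{-120}$ and $\eta=2^{-129}$. (These constants are not optimized.) Conditions (10)–(12) hold for $2\le r\le3$, so Theorem 3(c) gives the formula there. For $r\ge3$, monotonicity and Theorem 3(a) give $E(r)=129$.

For (b), Theorem 2 supplies the formulas in the two exceptional cases. In every other case we construct sources, depending affinely on $g\in[\lambda^2,\lambda^3]$, with
$$E(r)=-\log\eta+\Phi\big(\log(\lambda^3/g)\big).\tag{17}$$
A finite-letter formula would make the set of $g$ where (17) is not differentiable a definable set. That set is countably infinite, contrary to Wilkie's theorem.

If $0<r<\infty$, take $\lambda=2^{r/3}$, $b=\lambda^3$ and all $A_{m,l}=A$. Sufficiently small $\theta$ and $\eta$ satisfy (10)–(12) for all $g$ at once, and Theorem 3(c) gives (17).

If $r=\infty$ and $M\ge3$, take $\lambda=2$, $b=8$ and $\theta=1/16$. Let $A_{m,l}=A$ for $m\ne3$, and
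$$A_{3,l}=\tfrac18\,\mathbf 1\,(1,0,0)\,A.$$
Cut a walk after each entrance to 3. A complete piece of $k$ steps maps $\mathbf 1$ to $(g\alpha_{k-1}/8)\mathbf 1$. The final incomplete piece maps $\mathbf 1$ to a vector with entries in $[1,16]$. Hence (10) holds for small $\eta$, and $-\log\rho\ge\Phi(\log(8/g))$.

Conversely, a piece of any length $k\ge2$ can be repeated indefinitely, by alternating between 1 and 2 before each return to 3. The term $k=1$ is nonnegative and does not affect the infimum. So $-\log\rho=\Phi(\log(8/g))$, and Theorem 3(b) gives (17). ∎

## VII. Undecidability

A *probabilistic automaton* consists of rational stochastic matrices $B_1,B_2$, a rational row PD $\xi$, and a column $\zeta$ with entries in $\{0,1\}$. Its *value* is the supremum of $\xi B\zeta$ over all finite products $B$ of $B_1,B_2$, including the empty product. We use two known results.

1. It is undecidable whether the value exceeds $1/20$, even for $20\times20$ matrices with $\xi\zeta=0$. This is Hirvensalo's theorem [17], in the form given in [18, Theorem 6 and Table 1].
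2. For each fixed $\varepsilon\in(0,1/2)$, no algorithm distinguishes automata of value at most $\varepsilon$ from those of value at least $1-\varepsilon$. This is due to Condon and Lipton [19]; see [18, Theorems 1 and 7, Section 4.3.3].

**Theorem 5.** *Fix $M\ge3$, and let the input be positive rational matrices $G_1,\dots,G_M$.*

*(a) For every $r\in(0,\infty]$ there is an integer $E_0$ such that it is undecidable whether $E(r)\ge E_0$, even for $|\mathcal S|=20$ and $|\mathcal X|=20M+1$.*

*(b) When the alphabets are part of the input, no algorithm approximates $r_{\rm cr}$ within any fixed additive constant.*

*Proof.* (a) First let $r<\infty$. Fix rational $h\in(0,1]$ and $\theta\in(0,1/2]$ with $\log(1+h)+\kappa\le r$. Take $b=2$, and choose $E_0$ so that $\eta=2^{-E_0}$ satisfies the second condition in (10). Given an automaton as in the first result, put
$$z\triangleq\mathbf 1+h\zeta,\qquad C\triangleq\frac{z\,\xi}{1+h/20}.$$
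Let $A_{2,1}=B_1$, $A_{3,1}=B_2$ and $A_{2,3}=A_{3,2}=C$. Let all other $A_{m,l}$ equal $I$. For any product $B$ of $B_1,B_2$,
$$B\mathbf 1=\mathbf 1,\qquad C\mathbf 1=\frac z{1+h/20},\qquad CBz=\frac{1+h\,\xi B\zeta}{1+h/20}\,z.\tag{18}$$
Thus every $A_w\mathbf 1$ is a positive multiple of $\mathbf 1$ or of some $Bz$. These vectors have entries in $[1,1+h]$, so (10) holds.

If the value is at most $1/20$, all the multipliers in (18) are at most 1. Then $a_k\le1+h$, so $F(r-\kappa)\ge0$. By Theorem 3(b), $E(\infty)\ge E(r)\ge E_0$.

Otherwise some nonempty product $B$ has $\xi B\zeta>1/20$. Apply its factors from right to left, by walking from 1 to 2 or 3 and back. After the last factor, return to 1 through the other member of $\{2,3\}$. This closed walk has product $CB$, which has an eigenvalue greater than 1 by (18). Hence $\rho>1$, and $E(r)\le E(\infty)<E_0$.

This proves (a) for finite $r$. The same instances prove it for $r=\infty$.

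(b) Fix an integer $L\ge4$, and take an automaton as in the second result with $\varepsilon=1/L$. Let $\Delta$ be the diagonal matrix with diagonal $\mathbf 1+L\zeta$, and put
$$C_j\triangleq\begin{pmatrix}0&(L+1)\,\xi\Delta\\0&\Delta^{-1}B_j\Delta\end{pmatrix},\qquad j=1,2.$$
Attach $C_1,C_2$ to the steps as in Corollary 1. A product of $k\ge1$ of them maps $\mathbf 1$ to a vector whose first entry is $(L+1)(1+L\,\xi B\zeta)$, where $B$ ranges over the products of length $k-1$. Its other entries lie in $[(L+1)^{-1},L+1]$. So we may take $b=(L+1)^2$ and $\theta=(L+1)^{-3}$, and then $\kappa<1$ and $\rho=1$.

Here $F\le0$, and $F(r)=0$ exactly when $r\ge\log\sup_ka_k$. If $V$ is the value of the automaton, Theorem 3(a),(b) therefore give
$$0\le r_{\rm cr}-\log\big[(L+1)(1+LV)\big]\le1.$$
So $r_{\rm cr}-\log(L+1)$ is at most 2 when $V\le1/L$, and at least $\log L$ when $V\ge1-1/L$. For large $L$, an approximation within a fixed constant would separate the two cases. ∎

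**Remark 1.** The number $E(r)$ can nevertheless be computed to any precision, for rational sources and rational $r>0$. By Theorem 1, each strict upper bound $E$ is certified by an inequality $r_k(E)>r$. A lower bound $E>0$ is certified by a rational test of some length $n$ with
$$G_m^n(\varphi_m|\mathbf s)>2^{-nr},\qquad G_m^n(\varphi_l|\mathbf s)<2^{-nE}G_m^n(\varphi_m|\mathbf s)$$
for all $\mathbf s$ and $l\ne m$. Indeed, one can apply it to successive blocks and decide only when all blocks adopt the same hypothesis. If $E<E(r)$, such a test is obtained from a long, nearly optimal one by appending a small proportion of ignored letters.

**Remark 2.** The negative results also hold for the deterministic tests of [4], with larger alphabets. Append $q>\bar r$ independent fair bits to every letter, which does not change $E(\cdot)$. Rounding each $\varphi_l(\mathbf x)$ down to a multiple of $2^{-qN}$ gives a partition of the enlarged sample space. No error probability increases. Each probability of correct decision falls by at most $2^{-qN}$, which is negligible after the normalization used in (4).

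## VIII. Results for DMS

For $|\mathcal S|=1$ the functions $u_m^k$ are numbers, and Theorem 1 becomes single-letter.

**Corollary 2.** *For DMS's, $E>0$ and $r<\infty$, the pair $(E,r)$ is achievable if and only if there are PD's $Q_m$ and numbers $u_m$ such that, for all $l\ne m$,*
$$D(Q_l\|G_l)\le u_l\le r,\qquad D(Q_l\|G_m)-D(Q_l\|G_l)\ge E+u_m-u_l.$$

*Proof.* For necessity, take the fixed point of (5) and its minimizers $Q_m$. For sufficiency, suppose that $u_m^k\le u_m$ for all $m$, as is true for $k=0$. Then $c_l^k(Q_l)\le u_l-D(Q_l\|G_l)$, so $u_l^{k+1}\le u_l$. Hence $r_k(E)\le r$ for all $k$. ∎

**Remark 3.** Single-letter answers thus exist for varying states with unconditional errors, and for conditional errors without states. It takes both features to lose them. We leave open whether comparing $E(r)$ with a threshold is decidable for $M=2$ and $0<r<\infty$.
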